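# A Short Proof of Complete Coverage for the TREx Generator of Bivariate Poisson Random Vectors

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Shin and Pasupathy (2010) that their algorithm TREx attains every correlation feasible for two given Poisson marginals. The proof rests on one inequality: Poisson variables with means $a$ and $b$, generated by inversion from the same uniform, have a difference whose variance is at most $|a-b|$. The Cauchy–Schwarz inequality then gives an explicit modulus of continuity for the generated correlation, for both signs at once. No tail estimate or convergence theorem is needed for this step. We also show that the equation solved in the preprocessing step of TREx has a unique root for every feasible target.

*Key words:* simulation; bivariate Poisson distribution; correlation; trivariate reduction; coupling

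## 1. Introduction

Two Poisson random variables with given means $\lambda,\lambda'>0$ cannot have an arbitrary correlation. The possible values form an interval $[\rho^-(\lambda,\lambda'),\rho^+(\lambda,\lambda')]$, and a generator has *complete coverage* if it can attain all of them. The main theorem of Shin and Pasupathy (2010, §3.2 and Proposition 6) is that their "trivariate reduction extension" (TREx) has complete coverage. More precisely, the correlation delivered by TREx is continuous in a parameter $\lambda^*\in[0,\lambda]$. It runs from $0$ to $\rho^+$ under common random numbers, and from $0$ to $\rho^-$ under antithetic variates.

The substance of the theorem is continuity. The correlation involves a product of two Poisson quantile functions, which are unbounded and whose jumps move with $\lambda^*$. In this paper, we show that continuity follows directly from the classical inequality that identifies $\rho^+$.

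### 1.1. Earlier Work

**1.1.1. Constructions.** Trivariate reduction (Mardia 1970) adds one shared Poisson variable to two independent ones. TREx replaces the shared variable by a pair generated through inversion, a device used for gamma marginals by Schmeiser and Lal (1982). The same Poisson distributions were later studied as shock models by Genest et al. (2018) and Schulz (2018). Mixtures of the two extremal joint distributions also attain every feasible correlation (see Chiu et al. 2017, §2). They form a different family, however, and so do not establish coverage for TREx.

**1.1.2. Proofs of Continuity.** Shin and Pasupathy deduce their Proposition 6 from the continuity of $\rho^\pm$ in the means (their Proposition 1). For the existence of a root in the preprocessing step, they also invoke the limits of $\rho^\pm$ for small and large means (their Propositions 2 and 3). These three propositions are proved in an Online Supplement.

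There are two standard routes to such a continuity statement. The first shows that the quantile functions converge outside an exceptional set, constructs an integrable envelope, and applies dominated convergence. The second takes the double series for $\rho^\pm$ of Griffiths et al. (1979), reproduced in Liu et al. (2024, §2.1), and bounds Poisson tails to obtain locally uniform convergence. Each route controls the tails in order to justify an exchange of limits. The proof below needs neither step, and never uses the formula for Poisson probabilities.

The Online Supplement and the full texts of Genest et al. (2018) and Schulz (2018) were not available to us. Our comparison is therefore with the argument as printed and with these two routes.

### 1.2. Contributions

1. We prove the coverage theorem for all positive means and both signs of correlation, endpoints included (Proposition 3). No result of Shin and Pasupathy is assumed.

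2. We strengthen continuity to an explicit bound: changing $\lambda^*/\lambda$ by $\delta$ changes the correlation by at most $2\sqrt{\delta}$, whatever the means.

3. Separately from the main proof, we verify the strict monotonicity that Shin and Pasupathy (2010, §4) observed numerically and left unproved (Proposition 4). We claim no priority for monotonicity: as we recall, Genest et al. (2018) order their family by positive quadrant dependence, which makes its correlation monotone.

The ingredients are classical. Proposition 1 is due to Hoeffding (1940) and Fréchet (1951); see also Whitt (1976). Proposition 2 applies the familiar principle that inversion from a common uniform minimizes mean-square distance (see Bickel and Freedman 1981, §8). Our contribution is to use that principle, with trivariate reduction as the competing coupling, in place of the limiting arguments above.

### 1.3. Organization

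Section 2 proves the covariance bounds and the variance inequality. Section 3 describes TREx and completes the proof of coverage. Uniqueness of the preprocessing root is treated in §4, and §5 concludes.

## 2. Bounds on the Feasible Region

Let $F_a$ be the Poisson cumulative distribution function with mean $a\ge0$, where mean $0$ signifies the constant $0$. The main proof uses two facts about this family: the variance equals the mean, and sums of independent Poisson variables are Poisson.

For $0<u<1$, let $F_a^{-1}(u)$ be the least integer $n\ge 0$ with $F_a(n)\ge u$. Thus, for integers $i\geq 0$, we have $F_a^{-1}(u)>i$ exactly when $u>F_a(i)$. Throughout, $U$ is uniform on $(0,1)$, so $F_a^{-1}(U)$ and $F_a^{-1}(1-U)$ are Poisson with mean $a$. (Defining the inverse with a strict inequality changes these variables only on an event of probability zero.) Put

$$
c^+(a,b)=\operatorname{Cov}\big(F_a^{-1}(U),F_b^{-1}(U)\big),\qquad
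c^-(a,b)=\operatorname{Cov}\big(F_a^{-1}(U),F_b^{-1}(1-U)\big).
$$

**Definition 1.** A number $\rho$ is *feasible* for $\lambda,\lambda'>0$ if it is the correlation of some pair of Poisson variables with these means.

The following classical bounds identify the extreme feasible values. We include their proof for completeness.

**Proposition 1 (Hoeffding–Fréchet).** *If $X$ and $Y$ are Poisson with means $a,b\ge0$ and any joint distribution, then*

$$c^-(a,b)\le\operatorname{Cov}(X,Y)\le c^+(a,b).$$

**Proof.** The product $XY$ counts the pairs of nonnegative integers $(i,j)$ with $i<X$ and $j<Y$. Hence

$$\mathrm E[XY]=\sum_{i,j\ge0}\Pr(X>i,\ Y>j).\tag{1}$$

With $p=1-F_a(i)$ and $q=1-F_b(j)$, the $(i,j)$ term lies between $\max(p+q-1,0)$ and $\min(p,q)$. For the pair defining $c^+$, the term is $\Pr(U>1-p,\ U>1-q)$, which equals the upper bound. For the pair defining $c^-$, it is $\Pr(1-p<U<q)$, which equals the lower bound. Sum over $(i,j)$ and subtract $ab$. □

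Both bounds are attained, so the largest and smallest feasible correlations are

$$\rho^\pm(\lambda,\lambda')=\frac{c^\pm(\lambda,\lambda')}{\sqrt{\lambda\lambda'}}.\tag{2}$$

Applying the upper bound to a pair built by trivariate reduction gives the key inequality.

**Proposition 2.** *For all $a,b\ge0$,*

$$\operatorname{Var}\big(F_a^{-1}(U)-F_b^{-1}(U)\big)\le|a-b|.$$

**Proof.** Suppose $a\le b$, and let $N,M$ be independent Poisson variables with means $a$ and $b-a$. The pair $(N,N+M)$ has Poisson marginals with means $a,b$ and has covariance $a$. So $c^+(a,b)\ge a$ by Proposition 1, and the variance in question is $a+b-2c^+(a,b)\le b-a$. □

## 3. TREx—Description and Coverage

Fix $\lambda,\lambda'>0$ and put $k=\lambda'/\lambda$. We write $x\in[0,\lambda]$ for a candidate value of $\lambda^*$. Let $Y_1,Y_2,U$ be independent, with $Y_1$ and $Y_2$ Poisson of means $\lambda-x$ and $\lambda'-kx$. TREx returns

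$$X_1=Y_1+F_x^{-1}(U),\qquad X_2=Y_2+F_{kx}^{-1}(V),\tag{3}$$

where $V=U$ for a positive target correlation and $V=1-U$ for a negative one. For target $0$ it returns independent variables, which is the case $x=0$. Denote $\operatorname{Corr}(X_1,X_2)$ by $r^+(x)$ when $V=U$, and by $r^-(x)$ when $V=1-U$.

### 3.1. Rationale

Only the two inverted variables in (3) contribute to the covariance. For a fixed value of $U$, they jump as $x$ varies. By Proposition 2, however, a small change in $x$ alters each of them by a random variable of small variance. Such a change has little effect on their covariance, however they depend on each other.

### 3.2. The Coverage Theorem

Parts (ii) and (iii) below contain Proposition 6 of Shin and Pasupathy (2010), and part (iv) is complete coverage.

**Proposition 3.** *Let $\lambda,\lambda'>0$. For either choice of $V$ in (3):*

(i) *$X_1$ and $X_2$ are Poisson with means $\lambda$ and $\lambda'$, for every $x\in[0,\lambda]$;*

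(ii) *$r^\pm$ is continuous on $[0,\lambda]$, and for all $x,y$ in this interval,*

$$|r^\pm(x)-r^\pm(y)|\le2\sqrt{|x-y|/\lambda};$$

(iii) *$r^\pm(0)=0$ and $\lim_{x\to\lambda}r^\pm(x)=r^\pm(\lambda)=\rho^\pm(\lambda,\lambda')$.*

*Consequently,*

(iv) *every $\rho\in[0,\rho^+(\lambda,\lambda')]$ equals $r^+(\lambda^*)$, and every $\rho\in[\rho^-(\lambda,\lambda'),0]$ equals $r^-(\lambda^*)$, for some $\lambda^*\in[0,\lambda]$. No other $\rho$ is feasible.*

**Proof.** Each coordinate in (3) is a sum of independent Poisson variables whose means have the required total. This gives (i). Independence also gives

$$r^\pm(x)=\frac{c^\pm(x,kx)}{\lambda\sqrt k}.\tag{4}$$

For $a,a',b,b'\ge0$, write $A=F_a^{-1}(U)$, $A'=F_{a'}^{-1}(U)$, $B=F_b^{-1}(V)$, and $B'=F_{b'}^{-1}(V)$. Both $U$ and $V$ are uniform, so Proposition 2 applies to $A-A'$ and to $B-B'$. By the Cauchy–Schwarz inequality,

$$
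\begin{aligned}
|c^\pm(a,b)-c^\pm(a',b')|&=|\operatorname{Cov}(A-A',B)+\operatorname{Cov}(A',B-B')|\\
&\le\sqrt{b\,|a-a'|}+\sqrt{a'\,|b-b'|}.
\end{aligned}\tag{5}
$$

For $(a,b)=(x,kx)$ and $(a',b')=(y,ky)$, the last line is at most $2\sqrt{k\lambda|x-y|}$. Dividing by $\lambda\sqrt k$ proves (ii). Part (iii) follows from $c^\pm(0,0)=0$, (2), (4), and (ii). The intermediate value theorem now supplies $\lambda^*$ in (iv), and Proposition 1 excludes all other values of $\rho$. □

This completes the proof of the main theorem. Note that (2) and (5) also show that $\rho^\pm$ is jointly continuous in the two positive means, which is Proposition 1 of Shin and Pasupathy (2010).

## 4. TREx Preprocessing Step (Uniqueness of $\lambda^*$)

Let $h^\pm(x)=c^\pm(x,kx)$. By (4), the preprocessing step must solve

$$h^\pm(x)=\rho\lambda\sqrt k,\tag{6}$$

where the superscript is the sign of $\rho$ (either sign if $\rho=0$). One more application of Proposition 1 shows that the solution is unique.

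**Proposition 4.** *For each $k>0$, $h^+$ is strictly increasing and $h^-$ is strictly decreasing on $[0,\infty)$. Hence, for every feasible $\rho$, equation (6) has exactly one root $x\ge0$, and this root lies in $[0,\lambda]$.*

**Proof.** Let $x\ge0$ and $y>0$, and fix a sign. Add independent copies of the pairs defining $h^\pm(x)$ and $h^\pm(y)$. The sum has Poisson marginals with means $x+y$ and $k(x+y)$, and its covariance is $h^\pm(x)+h^\pm(y)$. By Proposition 1,

$$h^+(x+y)\ge h^+(x)+h^+(y),\qquad h^-(x+y)\le h^-(x)+h^-(y).$$

It remains to check that $h^-(y)<0<h^+(y)$. For the positive means $y$ and $ky$, the numbers $p,q$ in the proof of Proposition 1 lie in $(0,1)$, so

$$\max(p+q-1,0)<pq<\min(p,q).$$

The middle quantity is the term of (1) for an independent pair, whose covariance is $0$. Summing over $(i,j)$ gives the strict inequalities, since all three sums are finite by Cauchy–Schwarz. A root in $[0,\lambda]$ exists by Proposition 3(iv). □

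## 5. Summary and Concluding Remarks

Inversion from a common uniform yields at least as much covariance as trivariate reduction. This comparison bounds the variance of the change in an inverted Poisson variable when its mean changes. Complete coverage of TREx then follows from the Cauchy–Schwarz inequality and the intermediate value theorem. We close with two remarks.

(i) For a feasible target and exact evaluation of $h^\pm$, bisecting $[0,\lambda]$ a total of $n$ times locates the root of (6) to within $\lambda2^{-n}$. By Proposition 3(ii), the correlation error is then at most $2^{1-n/2}$. Thus $\lceil2\log_2(2/\epsilon)\rceil$ steps suffice for tolerance $\epsilon\in(0,1)$, whatever the means.

(ii) The proof concerns two dimensions. It does not determine which correlation matrices an extension of TREx to three or more coordinates can attain.
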